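# Robust-BD Estimation and Inference for General Partially Linear Models with Analytic Scores and o(n/log n) Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Zhang (2017) proved asymptotic normality of the robust-Bregman divergence (BD) estimator in the general partially linear model, with the number $d$ of linear covariates fixed. We show that the same normal limit is attainable, for any fixed number of linear contrasts, when $d\log n/n\to0$. Neither sparsity nor knowledge of the covariate distribution is needed. The main assumptions are a bounded score that is holomorphic in a fixed strip, nondegenerate sub-Gaussian covariates, a $D$-variate nonparametric component with Hölder smoothness $s>D/2$, and a uniformly consistent preliminary fit, which a suitable convex loss provides. The estimator averages roots of the robust-BD equations under random complex weights that have mean one and vanishing higher moments. Its Wald-type statistic is asymptotically chi-squared under the null. The growth condition is sharp for the class of analytic links: whenever it fails, there is a fixed analytic link for which no estimator of the first coefficient is uniformly root-$n$ consistent. For scores with $\kappa\ge2$ bounded derivatives, normality holds when $d\log n=o(n^{1-1/\kappa})$ and $s>D\kappa/(2\kappa-2)$, given a preliminary fit from a suitable convex loss.

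**Keywords:** bias correction; Bregman divergence; complex multipliers; diverging dimension; minimax lower bound; semiparametric model; Wald statistic

## 1. Introduction

Partially linear models are often fitted with many linear covariates, most of which serve only as controls. For a response $Y$ and covariates $X\in\mathbb R^d$ and $T\in[0,1]^D$, the general partially linear model (GPLM) specifies

$$
m(x,t)=\mathrm E(Y\mid X=x,T=t)=F^{-1}(x^\top\beta_{\rm o}+\eta^{\rm o}(t)),\qquad \mathrm{var}(Y\mid X,T)=V(m(X,T)). \tag{1}
$$

The link $F$ and the variance function $V$ are known, while $\beta_{\rm o}$ and $\eta^{\rm o}$ are not. Questions about a few coefficients or contrasts take the form

$$
H_0:A\beta_{\rm o}=g_0\qquad\text{versus}\qquad H_1:A\beta_{\rm o}\ne g_0, \tag{2}
$$

where the $\mathsf k\times d$ matrix $A$ has rank $\mathsf k$, and $\mathsf k$ is fixed.

Building on [1,2], Zhang and Zhang [3] introduced robust-BD estimators for (1). Their Theorem 2 gives asymptotic normality for fixed $d$, and their Wald-type test follows from it. We ask how large $d$ can be if the same limit law is to be attained. Earlier work gives partial answers.

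(i) For uncorrected estimators, normality is known under $d^5/n\to0$ for parametric robust-BD estimation [2] and for profile-kernel estimation [4]. General parametric results reach about $n^{1/2}$ [5,6], where a bias of order $d/n$ becomes visible. The closest result for nonlinear estimating equations is due to Lin, Su, Mou, Ding and Wainwright [7]. They show that the jackknife extends the range to $n^{2/3}$, up to logarithms.

(ii) Higher-order corrections go further in other problems. The exponent $1-1/\kappa$ occurs for functionals of smoothness $\kappa$ [8]. Chang and Kuchibhotla [9] treat smooth functionals of a mean, and reach $d\log^2n=o(n)$ for least-squares coefficients and precision matrices. Moment functions that are orthogonal to any fixed order are constructed in [10,11].

(iii) Results with $d$ proportional to $n$ typically use a linear model [12,13] or a Gaussian design [14].

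The contributions of this paper are as follows.

- We weight the robust-BD equations by complex multipliers $\zeta$ with $\mathrm E\zeta=1$ and $\mathrm E\zeta^j=0$ for every $j\ge2$. This removes all orders of the bias at once, without estimating any bias term. See Sections 2 and 3.
- For a bounded score that is holomorphic in a fixed strip, we obtain the limit law of [3], with a common weight function, under $d\log n/n\to0$. We assume nondegenerate sub-Gaussian covariates, Hölder smoothness above $D/2$, a uniformly consistent preliminary fit, and an approximation condition on the regression of $X$ on $T$ that carries no rate. Scores of finite smoothness are covered over a smaller range. See Section 4.2.
- The condition $d\log n/n\to0$ cannot be weakened for the class of analytic links, by any estimator. This remains so when the errors are Gaussian and $\eta^{\rm o}$ is known. See Section 4.3.
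- Under the conditions for normality, the Wald-type test with a plug-in sandwich matrix keeps its central and noncentral $\chi^2$ limits. See Section 5.

Several ingredients come from earlier work. Estimating equations with real random weights are studied in [15]. Cancelling bias by imaginary noise is an idea from measurement error models [16]. The leave-one-out control of fitted values follows [14,17]. The lower bound combines simultaneous perturbation of design and regression [18,19] with hidden non-Gaussian directions [20]. To our knowledge, the complex multipliers, the identity that makes the weighted root nearly unbiased, and the threshold for (1) are new.

Section 6 verifies the conditions for two kinds of responses, and Section 7 discusses limitations. Appendix A contains the conditions and all proofs.

## 2. Robust-BD and Complex Multipliers

### 2.1. Robust-BD

For a concave generating function $q$ and a bounded odd function $\psi$, the robust-BD of [2,3] is

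$$
\rho_q(y,\mu)=\int_y^\mu\psi\Big(\frac{y-u}{\sqrt{V(u)}}\Big)q''(u)\sqrt{V(u)}\,du-G(\mu),\qquad G'=G_1'\,q''\sqrt V .
$$

Write $\mathrm p_j(y;\theta)=\partial_\theta^j\rho_q(y,F^{-1}(\theta))$. With $\mu=F^{-1}(\theta)$, the score is

$$
\mathrm p_1(y;\theta)=\Big\{\psi\Big(\frac{y-\mu}{\sqrt{V(\mu)}}\Big)-G_1'(\mu)\Big\}\frac{q''(\mu)\sqrt{V(\mu)}}{F'(\mu)}. \tag{3}
$$

Put $\theta_{\rm o}=X^\top\beta_{\rm o}+\eta^{\rm o}(T)$. As in [3], the correction $G_1'$ is known and ensures that

$$
\mathrm E\{\mathrm p_1(Y;\theta_{\rm o})\mid X,T\}=0. \tag{4}
$$

Leverage points are downweighted by a given bounded function $w(X)\ge0$. This is the case $w_1=w_2=w$ of [3].

### 2.2. Piecewise-Polynomial Approximation of $\eta^{\rm o}$

Let $\{(Y_i,X_i,T_i)\}_{i=1}^n$ be i.i.d., and let $\eta^{\rm o}$ have Hölder smoothness $s$. Split $[0,1]^D$ into $K$ congruent cubes. Let the vector $B_k(t)$ be a Lebesgue-orthonormal basis of the polynomials of degree at most $\lceil s\rceil-1$ on the $k$-th cube, extended by zero. Stack these vectors into $B(t)$, and put

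$$
b_i=\begin{pmatrix}X_i\\B(T_i)\end{pmatrix},\qquad\vartheta=\begin{pmatrix}\beta\\\gamma\end{pmatrix},\qquad\bar d=d+K,\qquad\delta=\sqrt{\frac{\bar d\log n}{n}} .
$$

### 2.3. The Working Score

Let $\Theta$ be a known interval containing $\theta_{\rm o}$ almost surely, possibly $\Theta=\mathbb R$. For $r=r_n\in(0,1]$, let $\Theta_r$ be its open $r$-neighborhood in $\mathbb C$. We use a working score $\varphi(y;\cdot)$ that is holomorphic on $\Theta_r$ and close to $\mathrm p_1(y;\cdot)$ on $\Theta$. Primes on $\varphi$ denote derivatives in $\theta$.

We call $\mathrm p_1$ *analytic* if, for some fixed $r$, it extends holomorphically to $\Theta_r$ with $\mathrm p_1$ and $\mathrm p_2$ bounded there, uniformly in $y$. In that case we take $\varphi=\mathrm p_1$.

If $\mathrm p_1$ and its first $\kappa\ge2$ derivatives are only known to be bounded on $\mathbb R$, we take

$$
\varphi(y;\theta)=\frac1r\int\mathrm p_1(y;u)\,\mathcal K\Big(\frac{\theta-u}{r}\Big)du. \tag{5}
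$$

Here $\mathcal K$ is a real polynomial times the standard normal density, with $\int\mathcal K=1$ and $\int u^j\mathcal K(u)du=0$ for $1\le j<\kappa$.

### 2.4. Complex Multipliers

Let

$$
\zeta=3e^{\mathrm i\phi},\qquad\text{where }\phi\text{ has density }\frac{1+\frac23\cos\phi}{2\pi}\text{ on }[0,2\pi). \tag{6}
$$

**Lemma 1** (For the multiplier $\zeta$). *We have $\mathrm E\zeta=1$ and $\mathrm E\zeta^j=0$ for all $j\ge2$. If $f$ is holomorphic on $\{|z|<4\}$, then*

$$
\mathrm E\{\zeta f(\zeta)\}=f(0),\qquad \mathrm E|f(\zeta)-f(0)|^2\le45\,\mathrm E|f'(\zeta)|^2. \tag{7}
$$

Real weights cannot have these moments, because they satisfy $\mathrm E\zeta^2\ge(\mathrm E\zeta)^2$.

## 3. Two-Step Procedure for Complex-Weighted Robust-BD Estimation

**Step 1:** Compute a real preliminary estimate $\widetilde\vartheta$.

**Step 2:** For $l=1,\dots,m_n$, draw $\zeta_1^{(l)},\dots,\zeta_n^{(l)}$ from (6), all independently of one another and of the data. Consider the complex roots of

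$$
\sum_{i=1}^n\zeta_i^{(l)}\,w(X_i)\,\varphi(Y_i;b_i^\top\vartheta)\,b_i=0 \tag{8}
$$

for which every $b_i^\top\vartheta$ lies in $\Theta_r$. Let $\widehat\vartheta^{(l)}$ be the root minimizing $\max_i|b_i^\top(\vartheta-\widetilde\vartheta)|$. If there is no unique minimizer, use $\widetilde\vartheta$. The estimators are

$$
\begin{pmatrix}\widehat\beta\\\widehat\gamma\end{pmatrix}=\frac1{m_n}\sum_{l=1}^{m_n}\operatorname{Re}\widehat\vartheta^{(l)},\qquad\widehat\eta(t)=B(t)^\top\widehat\gamma. \tag{9}
$$

The number $m_n$ of draws may diverge arbitrarily slowly.

### 3.1. Step 1

In (9), the preliminary fit serves only to select a root. We need $\max_i|b_i^\top\widetilde\vartheta-\theta_{{\rm o}i}|=o_{\rm P}(r)$, and no sample splitting is required. When the robust-BD is convex in $\theta$, it can itself be used in the next result. Otherwise an auxiliary convex loss can be used, as in Section 6.

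**Proposition 1** (For the preliminary fit). *Assume Conditions A1 and A2, $K^{-s/D}=o(n^{-1/2})$ and $\delta\to0$. Let $\widetilde\rho(y;\cdot)$ be convex on $\mathbb R$, with its first three derivatives uniformly bounded within distance one of $\Theta$. Suppose that Conditions A3 and A4 hold with its first two derivatives in place of $\mathrm p_1,\mathrm p_2$. Then, with probability tending to one, $\sum_iw(X_i)\widetilde\rho(Y_i;b_i^\top\vartheta)$ has a unique minimizer $\widetilde\vartheta$, and $\max_i|b_i^\top\widetilde\vartheta-\theta_{{\rm o}i}|=O_{\rm P}(\delta)$.*

### 3.2. Step 2

The following informal argument explains the construction. Lemma A2 gives the rigorous version.

Let $\Phi(\vartheta)=\mathrm E\{w(X)\varphi(Y;b^\top\vartheta)b\}$, and suppose $\Phi(\vartheta_*)=0$. Add one weighted observation to (8), and multiply the equation by a holomorphic vector field $g$ evaluated at the root. By exchangeability, each summand has mean zero. The identity in (7) lets us replace the root in the new summand by the root computed without the new observation. That root is independent of the new observation, so

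$$
\mathrm E\{g(\widehat\vartheta^{(l)})^\top\Phi(\widehat\vartheta^{(l)})\}=0 .
$$

Choosing $g$ with $g(\vartheta)^\top\Phi(\vartheta)=a^\top(\vartheta-\vartheta_*)$ shows that $a^\top\widehat\vartheta^{(l)}$ is unbiased. Averaging over $l$ then removes the variance added by the multipliers.

## 4. Asymptotic Properties of the Complex-Weighted Estimators

The dimension $d$ and the law of the data may change with $n$, while the constants in Conditions A and B stay fixed. Condition A concerns the model. It includes $s>D/2$, a density of $T$ bounded above and below, and conditionally sub-Gaussian, nondegenerate $X$. Condition B concerns the procedure, and its restriction on the dimension is $\delta=o(r)$.

### 4.1. Consistency

**Theorem 1** (For $\beta_{\rm o}$ and $\eta^{\rm o}$). *Under Conditions A and B, $\|\widehat\beta-\beta_{\rm o}\|=O_{\rm P}(\sqrt{\bar d/n})$ and $\|\widehat\eta-\eta^{\rm o}\|_\infty=O_{\rm P}(\delta)$.*

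### 4.2. Asymptotic Normality

Put $\lambda=w(X)\mathrm p_2(Y;\theta_{\rm o})$ and $\xi(T)=\mathrm E(\lambda X\mid T)/\mathrm E(\lambda\mid T)$. With $v^{\otimes2}=vv^\top$, define

$$
\mathbf H_0=\mathrm E[\lambda\{X-\xi(T)\}^{\otimes2}],\qquad\Omega_0=\mathrm E[w^2(X)\mathrm p_1^2(Y;\theta_{\rm o})\{X-\xi(T)\}^{\otimes2}],
$$

and $\mathbf V_0=\mathbf H_0^{-1}\Omega_0\mathbf H_0^{-1}$. The matrices $\mathbf H_0$ and $\Omega_0$ are those in Equations (25) and (27) of [3], where $-\xi$ appears as $\partial\eta_\beta/\partial\beta$ at $\beta_{\rm o}$.

**Theorem 2** (For contrasts of $\beta_{\rm o}$). *Assume Conditions A and B. For every deterministic sequence of unit vectors $a\in\mathbb R^d$,*

$$
\sqrt n\,a^\top(\widehat\beta-\beta_{\rm o})=-\frac1{\sqrt n}\sum_{i=1}^na^\top\mathbf H_0^{-1}\{X_i-\xi(T_i)\}\,w(X_i)\,\mathrm p_1(Y_i;\theta_{{\rm o}i})+o_{\rm P}(1). \tag{10}
$$

*For every sequence of matrices $A$ as in (2), with $\mathsf k$ fixed,*

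$$
\sqrt n\,(A\mathbf V_0A^\top)^{-1/2}A(\widehat\beta-\beta_{\rm o})\xrightarrow{\mathcal D}N(0,\mathbf I_{\mathsf k}). \tag{11}
$$

The influence function in (10) is that of the fixed-dimensional robust-BD estimator. In particular, it is bounded in the response, and the correction costs nothing in asymptotic variance.

**Corollary 1** (Range of dimensions). *Assume Condition A, let $m_n\to\infty$ with $m_n\le n$, and use a loss as in Proposition 1 for Step 1. Then (10) and (11) hold in each of the following cases.*

*(i) The score is analytic, $d\log n/n\to0$, and $K\asymp n/\log^2n$.*

*(ii) For a fixed integer $\kappa\ge2$, the functions $\mathrm p_1,\dots,\mathrm p_{\kappa+1}$ are uniformly bounded for $\theta\in\mathbb R$, $s>D\kappa/(2\kappa-2)$, and $d\log n=o(n^{1-1/\kappa})$. Here $K\asymp n^{1-1/\kappa}/\log^2n$, and $\varphi$ is given by (5) with $r^2=\delta n^{-1/(2\kappa)}$.*

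**Remark 1.** The smoothness assumed in [3] corresponds to $D=1$, $s=2$ and $\kappa=2$. At that smoothness, part (ii) allows $d=o(n^{1/2}/\log n)$. The range exceeds the $n^{2/3}$ of [7] once $\kappa\ge4$.

### 4.3. Sharpness of the Growth Condition

Call a link $F$ *admissible* if $\mu=F^{-1}$ extends holomorphically to a strip $|\operatorname{Im}\theta|<r$, with $0<r\le1/3$, on which $|\mu'-1|\le1/2$ and $|\mu''|\le1/2$.

Let $Q_X$ be the law under which $X_1$ is a random sign, independent of $(X_2,\dots,X_d)\sim N(0,\mathbf I_{d-1})$. Let $\mathcal P_d(F)$ consist of the laws with

$$
Y=F^{-1}(X^\top\beta_{\rm o})+\epsilon,\qquad\|\beta_{\rm o}\|\le1,
$$

where $\epsilon\sim N(0,1)$, $T$ is uniform, $\epsilon,X,T$ are independent, and $X$ has a $Q_X$-density with values in $[1/2,3/2]$. Section 6.2 shows that these laws meet all model assumptions of Corollary 1(i).

**Theorem 3** (Critical dimension). *Let $d=d_n$ be any sequence of positive integers.*

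*(i) If $d\log n/n\to0$, then for every admissible link, the estimator of Section 6.2 makes $\sqrt n(\widehat\beta_1-\beta_{1;\rm o})$ bounded in probability, uniformly over $\mathcal P_d(F)$.*

*(ii) Otherwise there is an admissible link $F$, depending on the sequence $(d_n)$ but not on $n$, such that*

$$
\limsup_{n\to\infty}\ \inf_{\check\beta_1}\ \sup_{P\in\mathcal P_d(F)}P\big(|\check\beta_1-\beta_{1;\rm o}|\ge n^{-2/5}\big)\ge\frac12 .
$$

*The infimum is over all estimators, including randomized ones.*

## 5. Robust Inference for $\beta_{\rm o}$

Define

$$
\widetilde H=\frac1n\sum_{i=1}^nw(X_i)\varphi'(Y_i;b_i^\top\widetilde\vartheta)\,b_i^{\otimes2},\qquad\widetilde\Omega=\frac1n\sum_{i=1}^nw^2(X_i)\varphi^2(Y_i;b_i^\top\widetilde\vartheta)\,b_i^{\otimes2}.
$$

Let $\widehat{\mathbf V}$ be the upper left $d\times d$ block of $\widetilde H^{-1}\widetilde\Omega\widetilde H^{-1}$. The Wald-type statistic is

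$$
W_n=n(A\widehat\beta-g_0)^\top(A\widehat{\mathbf V}A^\top)^{-1}(A\widehat\beta-g_0).
$$

**Theorem 4** (Wald-type test). *Assume Conditions A and B, with $\mathsf k$ fixed. Put $\tau_n^2=n(A\beta_{\rm o}-g_0)^\top(A\mathbf V_0A^\top)^{-1}(A\beta_{\rm o}-g_0)$.*

*(i) Under $H_0$, $W_n\xrightarrow{\mathcal D}\chi^2_{\mathsf k}$.*

*(ii) If $\tau_n^2\to\tau^2<\infty$, then $W_n\xrightarrow{\mathcal D}\chi^2_{\mathsf k}(\tau^2)$.*

*(iii) If $\tau_n^2\to\infty$, then $W_n\xrightarrow{\rm P}\infty$.*

## 6. Examples

Take $\psi(x)=x/\sqrt{1+x^2}$. Assume Conditions A1, A2 and A6, together with $\|\beta_{\rm o}\|\le M$, $w\ge1/M$ and $\mathrm{var}(X\mid T)\succeq\mathbf I_d/M$.

In both examples, $\mathrm E(\mathrm p_2\mid X,T)$ and $\mathrm E(\mathrm p_1^2\mid X,T)$, evaluated at $\theta_{\rm o}$, are bounded below by a positive continuous function of $\theta_{\rm o}$. So is the conditional mean of the second derivative of the auxiliary loss. This gives Conditions A4 and A5 after enlarging $M$. Indeed, for a unit vector $(u_0,u)$, the variable $u_0+u^\top X$ has conditional second moment bounded below and conditional fourth moment bounded above. Moreover, $\mathrm P(|\theta_{\rm o}|>x\mid T)\to0$ uniformly as $x\to\infty$.

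### 6.1. Bernoulli Responses

With the logit link, (3) becomes

$$
\mathrm p_1(y;\theta)=\Big(\frac1{1+e^{-\theta}}-y\Big)\big\{(1+e^\theta)^{-1/2}+(1+e^{-\theta})^{-1/2}\big\}\,c_q(\theta).
$$

Here $c_q(\theta)=1/\cosh(\theta/2)$ for the deviance loss and $c_q=1/2$ for the exponential loss. Both scores are bounded and holomorphic on $|\operatorname{Im}\theta|<\pi/2$, so they are analytic with $r=1$. The logistic negative log-likelihood serves as $\widetilde\rho$. Thus Corollary 1(i) and Theorem 4 apply whenever $d\log n/n\to0$.

### 6.2. Gaussian Responses

Let $Y=\mu(\theta_{\rm o})+\epsilon$, with independent $\epsilon\sim N(0,1)$ and an admissible link. For the quadratic loss, $G_1'=0$ and

$$
\mathrm p_1(y;\theta)=2\psi(\mu(\theta)-y)\mu'(\theta).
$$

On the strip, $|\operatorname{Im}\mu|\le1/2$. The functions $\psi$ and $\psi'$ are bounded and holomorphic on $|\operatorname{Im}x|<3/4$. Hence $\mathrm p_1$ is analytic. For $\widetilde\rho$, take an antiderivative of the increasing function $\theta\mapsto\psi(\mu(\theta)-y)$. Choose $K$ and $m_n$ as in Corollary 1(i).

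For $\mathcal P_d(F)$, take $w\equiv1$. The density bounds give Condition A2 and $\mathrm{var}(X)\succeq\mathbf I_d/2$. Conditions A1 and A6 hold because $T$ is uniform, $\eta^{\rm o}=0$ and $\xi$ is constant.

## 7. Discussion

Theorem 2 concerns a modification of the estimator in [3]. It uses sub-Gaussian covariates and a single weight function. It also replaces the global identification conditions of [3] by a preliminary fit. Huber's $\psi$ is not smooth enough for Corollary 1, which is why Section 6 uses an analytic version.

Theorem 3 determines the critical dimension for the class of analytic links. A particular link, such as the logit, might allow a larger range. We do not claim that the exponent in Corollary 1(ii) is optimal.

The results are theoretical. Numerical solution of (8), finite-sample performance, and likelihood ratio-type tests in this range of dimensions are not studied here.

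## Appendix A. Proofs of Main Results

**Notation:** Constants $C$ do not depend on $n$ and may change between occurrences. All claims are for large $n$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\top$ is transposition without conjugation, and $\langle\cdot,\cdot\rangle$ is the Hermitian inner product. A vector $u$ of the same length as $b_i$ has blocks $u_\beta$ and $u_\gamma=(u_1,\dots,u_K)$.

**Condition A** (with $M,s,D$ fixed):

- A1. The density of $T$ on $[0,1]^D$ lies in $[1/M,M]$. The Hölder-$s$ norm of $\eta^{\rm o}$ is at most $M$, and $s>D/2$.
- A2. For every unit $u\in\mathbb R^d$, $\mathrm E[\exp\{(u^\top X)^2/M^2\}\mid T]\le2$. Also $0\le w\le M$.
- A3. Equation (4) holds, and $|\mathrm p_1|,|\mathrm p_2|\le M$ for $\theta\in\Theta$.
- A4. $\mathrm E\{\lambda(1,X^\top)^\top(1,X^\top)\mid T\}\succeq\mathbf I_{d+1}/M$.
- A5. $\Omega_0\succeq\mathbf I_d/M$.
- A6. $\sup_{\|u\|=1}\inf_\gamma\mathrm E\{u^\top\xi(T)-\gamma^\top B(T)\}^2\to0$.

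Condition A6 requires no rate. It is automatic when the law is fixed and $K\to\infty$.

**Condition B:**

- B1. $K^{-s/D}=o(n^{-1/2})$, $\delta=o(r)$, $m_n\to\infty$ and $m_n\le n$.
- B2. The function $\varphi(y;\cdot)$ is holomorphic on $\Theta_r$, is real at real arguments, and satisfies $|\varphi|,|\varphi'|\le M$. Uniformly in $y$ and $\theta\in\Theta$, $\varphi-\mathrm p_1=o(n^{-1/2})$ and $\varphi'-\mathrm p_2=o(1)$.
- B3. $\max_{1\le i\le n}|b_i^\top\widetilde\vartheta-\theta_{{\rm o}i}|=o_{\rm P}(r)$.

We use four published inequalities. In (I) and (II), the $S_i$ are independent and centered, with $\|S_i\|\le L$. Complex quantities are split into real and imaginary parts.

- (I) For real symmetric $N\times N$ matrices with $\|\sum\mathrm ES_i^2\|\le v$, we have $\mathrm P(\|\sum S_i\|>x)\le2N\exp\{-x^2/(2v+2Lx/3)\}$ [21].
- (II) For real vectors with $\sum\mathrm E(u^\top S_i)^2\le v$ for all unit $u$, we have $\|\sum S_i\|\le C(\mathrm E\|\sum S_i\|+\sqrt{vx}+Lx)$ with probability at least $1-e^{-x}$ [22].
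- (III) Let $Z$ be a square-integrable function of independent variables, and let $Z_i$ be any function that omits the $i$-th of them. Then $\mathrm E|Z-\mathrm EZ|^2\le\sum\mathrm E|Z-Z_i|^2$ ([23], Theorem 3.1).
- (IV) If $v$ is uniform on the unit sphere of $\mathbb R^N$ and $\|v'\|=1$, then $\mathrm P(|v^\top v'|>1/2)\le2e^{-N/8}$ ([24], Lemma 2.2).

**Proof of Lemma 1.** The density in (6) equals $\{1+(e^{\mathrm i\phi}+e^{-\mathrm i\phi})/3\}/(2\pi)$, which gives the moments. Write $f(z)=\sum f_jz^j$. The series converges uniformly on $|z|=3$, and termwise integration gives the identity. The density lies between $1/3$ and $5/3$ times the uniform density. By Parseval's formula,

$$
\mathrm E|f(\zeta)-f(0)|^2\le\tfrac53\sum_{j\ge1}9^j|f_j|^2\le15\sum_{j\ge1}j^29^{j-1}|f_j|^2\le45\,\mathrm E|f'(\zeta)|^2.\qquad\square
$$

**Preliminary bounds.** Conditions A1–A4, B1 and B2 are in force from here through Lemma A3. Taylor approximation on each cube gives $\gamma_*$ with $\|B^\top\gamma_*-\eta^{\rm o}\|_\infty\le CK^{-s/D}$. Also $\|B(t)\|^2\le CK$, and B1 implies $K\ge\log n$.

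Add an independent observation with index $0$. Put $\vartheta_*=(\beta_{\rm o}^\top,\gamma_*^\top)^\top$ and

$$
\varphi_i(f)=w(X_i)\varphi(Y_i;b_i^\top\vartheta_*+f),\qquad i=0,\dots,n.
$$

Since $K^{-s/D}=o(r)$, the function $\varphi_i$ is holomorphic on $|f|<r/2$, with $|\varphi_i|,|\varphi_i'|\le C$. Cauchy's estimates give

$$
|\varphi_i^{(j)}(0)|/j!\le C(2/r)^{j-1}\quad(j\ge1),\qquad|\varphi_i''(f)|\le C/r\quad(|f|\le r/4). \tag{A.1}
$$

For a deterministic sequence $e_n=o(n^{-1/2})$, and uniformly in the data,

$$
|\varphi_i(0)-w(X_i)\mathrm p_1(Y_i;\theta_{{\rm o}i})|\le e_n,\qquad\varphi_i'(0)-\lambda_i=o(1). \tag{A.2}
$$

By Condition A2, for complex $u$ and $j\ge1$,

$$
\{\mathrm E(|b_i^\top u|^j\mid T_i)\}^{1/j}\le C\sqrt j\,\|u_\beta\|+|B(T_i)^\top u_\gamma|. \tag{A.3}
$$

Conditions A1 and A4 give $H:=\mathrm E(\lambda_ib_i^{\otimes2})\succeq M^{-2}\mathbf I$.

A union bound over a $1/2$-net of the sphere gives $\mathrm P(\|X_i\|^2>C\bar d\mid T_i)\le n^{-20}$. From now on, we replace $b_i$ by zero on this event, keeping $\varphi_i$ and $H$ as defined above. With probability at least $1-Cn^{-19}$, no observation is affected. Inequality (A.3) persists. By the conditional Cauchy–Schwarz inequality, the mean square change in $b_i^\top u$ is at most $Cn^{-10}\|u\|^2$.

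Set $H_*=\mathrm E\{\varphi_i'(0)b_i^{\otimes2}\}$. Then $\|H_*-H\|\to0$, and for some constants $c_0,C_0>0$,

$$
\|b_i\|^2\le C\bar d,\qquad\|\mathrm Eb_i^{\otimes2}\|\le C_0/8,\qquad H_*\succeq c_0\mathbf I,\qquad\|\mathrm E\{\varphi_i(0)b_i\}\|\le Ce_n. \tag{A.4}
$$

**A clipped equation.** Let $\pi$ be the nearest-point projection of $\mathbb C$ onto $\{|f|\le c_1r\}$, where $c_1\in(0,1/4)$ is a small constant. Define

$$
R_i(f)=\varphi_i(f)-\varphi_i(0)-\varphi_i'(0)f,\qquad\varphi_i^\#(f)=\varphi_i(0)+\varphi_i'(0)f+R_i(\pi f).
$$

By (A.1), $R_i\circ\pi$ is $Cc_1$-Lipschitz. Hence $\varphi_i^\#$ is $C$-Lipschitz, and it equals $\varphi_i$ on $|f|\le c_1r$. For $z=(z_0,\dots,z_n)$ with all $|z_i|\le4$, put

$$
U(\Delta;z)=\frac1n\sum_{i=0}^nz_i\varphi_i^\#(b_i^\top\Delta)b_i,\qquad\widehat H(z)=\frac1n\sum_{i=0}^nz_i\varphi_i'(0)b_i^{\otimes2}.
$$

Call $z$ *stable* if $\|\widehat H(z)-H_*\|\le c_0/4$ and $\|n^{-1}\sum|z_i|b_i^{\otimes2}\|\le C_0$. For stable $z$, the Cauchy–Schwarz inequality shows that $\Delta\mapsto n^{-1}\sum z_iR_i(\pi(b_i^\top\Delta))b_i$ is $Cc_1C_0$-Lipschitz. Fix $c_1$ so that this constant is at most $c_0/4$. Then

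$$
\|U(\Delta;z)-U(\Delta';z)-H_*(\Delta-\Delta')\|\le\tfrac{c_0}2\|\Delta-\Delta'\|.
$$

Thus $\Delta\mapsto\Delta-H_*^{-1}U(\Delta;z)$ is a contraction, and $U(\cdot;z)$ has a unique zero $\Delta(z)$. For every $\Delta'$,

$$
\tfrac{c_0}2\|\Delta(z)-\Delta'\|^2\le|\langle\Delta(z)-\Delta',U(\Delta';z)\rangle|. \tag{A.5}
$$

Set $\Delta(z)=0$ if $z$ is not stable. In all cases $\|\Delta(z)\|\le C\|U(0;z)\|\le C\sqrt{\bar d}$. If $z_i=0$, then $\Delta(z)$ does not depend on observation $i$.

For a large constant $C_1$, define the open set

$$
\mathcal S=\Big\{\Delta:\ \|\Delta\|<C_1\sqrt{\bar d/n},\ \ \sqrt K\max_k\|\Delta_k\|<C_1\delta\Big\}.
$$

Call $z$ *regular* if

$$
\|\widehat H(z)-H_*\|\le C_1\delta,\quad\Big\|\frac1n\sum_{i=0}^nb_i^{\otimes2}\Big\|\le\frac{C_0}4,\quad\Delta(z)\in\mathcal S,\quad\max_{0\le i\le n}|b_i^\top\Delta(z)|\le C_1\delta.
$$

Every regular vector is stable.

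**Lemma A1.** *Let $\zeta=(\zeta_0,\dots,\zeta_n)$ have independent coordinates, independent of the data, with $\mathrm E\zeta_i=1$ and $|\zeta_i|\le3$. There is an event of probability at least $1-Cn^{-10}$, determined by $\zeta$ and the data, on which every $z$ with $\max_i|z_i|\le4$ that differs from $\zeta$ in at most two coordinates is regular.*

**Proof.** Let $\zeta^{-i}$ be $\zeta$ with its $i$-th coordinate set to zero. Let $b_{i\beta}$ and $b_{ik}$ denote the blocks of $b_i$. The following statements hold together with probability at least $1-Cn^{-10}$.

(a) $\|\widehat H(\zeta)-H_*\|\le C\delta$ and $\|n^{-1}\sum b_i^{\otimes2}\|\le C_0/4$. This is (I) with $L=C\bar d$ and $v=Cn\bar d$.

(b) $\|U(0;\zeta)\|\le C\sqrt{\bar d/n}$. This follows from (A.4) and (II) with $L=C\sqrt{\bar d}$ and $v=Cn$.

(c) For every $k$, $\|U_k(0;\zeta)\|\le C\sqrt{\log n/n}$, and the $k$-th cube contains at most $Cn/K$ observations. This is the scalar case of (I), since $K\log n=o(n)$.

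(d) For every $i$, $|b_{i\beta}^\top\Delta_\beta(\zeta^{-i})|\le C\sqrt{\log n}\,\|\Delta(\zeta^{-i})\|$. This follows from Condition A2, because $\Delta(\zeta^{-i})$ is independent of observation $i$.

Work on this event, and let $z$ be as in the statement. Since $\|\widehat H(z)-\widehat H(\zeta)\|\le C\bar d/n$, the vector $z$ is stable. By (b) and (A.5), $\|\Delta(z)\|\le C\sqrt{\bar d/n}$.

Write $\Delta=\Delta(\zeta)$, and put

$$
\Gamma=\max_i|b_i^\top\Delta|,\qquad\Gamma_X=\max_i|b_{i\beta}^\top\Delta_\beta|,\qquad\Gamma_B=\sqrt K\max_k\|\Delta_k\|.
$$

The sum $U(\Delta;z)=U(\Delta;z)-U(\Delta;\zeta)$ has at most two terms. Therefore (A.5) gives

$$
\|\Delta(z)-\Delta\|\le C\sqrt{\bar d}\,(1+\Gamma)/n. \tag{A.6}
$$

Taking $z=\zeta^{-i}$ and using (d), we obtain $\Gamma_X\le C\delta+C\bar d(1+\Gamma)/n$.

Next apply (A.5) with $\Delta'$ equal to $\Delta$, except that its $k$-th block is zero. By (c),

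$$
\|\Delta_k\|\le C\Big\|\frac1n\sum_i\zeta_i\varphi_i^\#(b_{i\beta}^\top\Delta_\beta)b_{ik}\Big\|\le C\sqrt{\frac{\log n}n}+\frac{C\Gamma_X}{\sqrt K}.
$$

Hence $\Gamma_B\le C\delta+C\Gamma_X$, and

$$
\Gamma\le\Gamma_X+C\Gamma_B\le C\delta+C\bar d(1+\Gamma)/n.
$$

Since $\bar d/n\le\delta^2\to0$, all three maxima are at most $C\delta$. By (A.6), passing from $\zeta$ to $z$ changes each of them by at most $C\bar d/n$. $\square$

For regular $z$, the clipping is inactive near $\Delta(z)$, because $\delta=o(r)$. By (A.1), the Jacobian $\dot U=n^{-1}\sum z_i\varphi_i'(b_i^\top\Delta(z))b_i^{\otimes2}$ satisfies

$$
\|\dot U-H_*\|\le C\delta/r. \tag{A.7}
$$

Now let $\zeta_0,\dots,\zeta_n$ be i.i.d. from (6). Put $\zeta^\circ=(0,\zeta_1,\dots,\zeta_n)$ and $\widehat\Delta=\Delta(\zeta^\circ)$. Let $\mathcal E_i$ be the event of Lemma A1 for the vector $\zeta$ with $\zeta_i$ replaced by the constant $1$. This event does not depend on $\zeta_i$.

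On $\mathcal E_i$, both $\zeta$ and $\zeta^\circ$ stay regular as their $i$-th coordinate ranges over $|z_i|<4$. The holomorphic implicit function theorem and uniqueness of the zero show that $\Delta(z)$ is holomorphic in $z_i$ on this disc, with

$$
\frac{\partial\Delta(z)}{\partial z_i}=-\frac1n\dot U^{-1}\varphi_i(b_i^\top\Delta(z))\,b_i. \tag{A.8}
$$

**Lemma A2.** *For every deterministic unit vector $a$, $|\mathrm E(a^\top\widehat\Delta)|\le C(e_n+n^{-4})$.*

**Proof.** Let $J=\lceil15\log n\rceil$, and let $\varphi_0^{[J]}$ be the Taylor polynomial of $\varphi_0$ at zero of degree $J$. For deterministic $\Delta$, define the complex symmetric matrix

$$
\overline H(\Delta)=\sum_{j=1}^J\frac1{j!}\mathrm E\{\varphi_0^{(j)}(0)(b_0^\top\Delta)^{j-1}b_0^{\otimes2}\}.
$$

It is a polynomial in $\Delta$, and

$$
\mathrm E\{\varphi_0^{[J]}(b_0^\top\Delta)b_0\}=\mathrm E\{\varphi_0(0)b_0\}+\overline H(\Delta)\Delta. \tag{A.9}
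$$

For $\Delta\in\mathcal S$ and $j\le2J$, (A.3) gives $\{\mathrm E(|b_0^\top\Delta|^j\mid T_0)\}^{1/j}\le C\delta$. The conditional Hölder inequality, with exponents $2,4,4$, then gives

$$
\mathrm E\{|b_0^\top\Delta|^{j-1}|b_0^\top u||b_0^\top v|\}\le C(C\delta)^{j-1}
$$

for unit $u,v$ and $j\le J$. Using (A.1) and summing geometric series, we find that on $\mathcal S$,

$$
\|\overline H(\Delta)-H_*\|\le C\delta/r,\qquad\mathrm E|\varphi_0^{[J]}(b_0^\top\Delta)|^2\le C. \tag{A.10}
$$

Define $g(\Delta)=\overline H(\Delta)^{-1}a$ on $\mathcal S$, and $g=0$ elsewhere. This function is bounded, and it is holomorphic on $\mathcal S$. Put

$$
\Xi_i=\zeta_i\,\varphi_i^\#(b_i^\top\Delta(\zeta))\,b_i^\top g(\Delta(\zeta)),\qquad i=0,\dots,n.
$$

These variables are exchangeable and satisfy $|\Xi_i|\le Cn$. Their sum is zero whenever $\zeta$ is stable. Therefore $|\mathrm E\Xi_0|\le Cn^{-9}$, and also $|\mathrm E\{\Xi_0\mathrm I(\mathcal E_0)\}|\le Cn^{-9}$.

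On $\mathcal E_0$, the factor multiplying $\zeta_0$ in $\Xi_0$ is holomorphic in $z_0$ on $|z_0|<4$. Integrating over $\zeta_0$ by Lemma 1 yields

$$
\big|\mathrm E\{\mathrm I(\mathcal E_0)\,\varphi_0(b_0^\top\widehat\Delta)\,b_0^\top g(\widehat\Delta)\}\big|\le Cn^{-9}.
$$

On $\mathcal E_0$ we have $|b_0^\top\widehat\Delta|\le r/4$. Replacing $\varphi_0$ by $\varphi_0^{[J]}$ therefore costs at most $C2^{-J}\sqrt n\le Cn^{-9}$.

The vector $\widehat\Delta$ is independent of observation $0$, and $g$ vanishes off $\mathcal S$. By (A.10) and the Cauchy–Schwarz inequality, dropping $\mathrm I(\mathcal E_0)$ then costs at most $C\sqrt n\,n^{-5}$. Integrating over observation $0$ by (A.9) gives

$$
\big|\mathrm E\{g(\widehat\Delta)\}^\top\mathrm E\{\varphi_0(0)b_0\}+\mathrm E\{a^\top\widehat\Delta\,\mathrm I(\widehat\Delta\in\mathcal S)\}\big|\le Cn^{-4}.
$$

The first term is $O(e_n)$ by (A.4). Removing the last indicator costs at most $C\sqrt n\,n^{-10}$. $\square$

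**Lemma A3.** *For every deterministic unit vector $a$,*

$$
\mathrm E\Big|a^\top\widehat\Delta+\frac1n\sum_{i=1}^n\zeta_i\,\varphi_i(0)\,a^\top H_*^{-1}b_i\Big|^2\le C\Big(\frac{\delta^2}{nr^2}+e_n^2+n^{-8}\Big)=o(n^{-1}).
$$

**Proof.** Let $Z(z)=a^\top\{\Delta(z)+H_*^{-1}U(0;z)\}$. The variable in question is $Z=Z(\zeta^\circ)$. By Lemma A2 and (A.4), $|\mathrm EZ|\le C(e_n+n^{-4})$.

Let $Z_i$ be the value obtained by setting $\zeta_i=0$. It depends on neither $\zeta_i$ nor observation $i$. Both $|Z|$ and $|Z_i|$ are at most $C\sqrt n$. Apply (III) to the pairs formed by an observation and its multiplier, and apply the inequality of Lemma 1 on each $\mathcal E_i$. This gives

$$
\mathrm E|Z-\mathrm EZ|^2\le45\sum_{i=1}^n\mathrm E\Big\{\mathrm I(\mathcal E_i)\Big|\frac{\partial Z}{\partial z_i}(\zeta^\circ)\Big|^2\Big\}+Cn^{-8}.
$$

On $\mathcal E_i$, the vector $\zeta^\circ$ is regular. By (A.8), the derivative equals

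$$
-\frac1n\Big[\varphi_i(b_i^\top\widehat\Delta)\,a^\top(\dot U^{-1}-H_*^{-1})b_i+\{\varphi_i(b_i^\top\widehat\Delta)-\varphi_i(0)\}\,a^\top H_*^{-1}b_i\Big].
$$

The matrix $\dot U$ is the same for every $i$. Regularity gives $\sum_i|u^\top b_i|^2\le Cn\|u\|^2$ for all $u$, and $|\varphi_i(b_i^\top\widehat\Delta)-\varphi_i(0)|\le C\delta$. With (A.7), the squared moduli of the displayed expressions therefore sum to at most $C\delta^2/(nr^2)$. $\square$

**Proof of Proposition 1.** The construction of $\Delta(z)$, Lemma A1 and (A.7) use holomorphy only to bound $\varphi_i''$. They therefore apply over the real numbers, with $r=1$, $\varphi=\partial_\theta\widetilde\rho$ and $\zeta_i\equiv1$.

With probability tending to one, $z=(0,1,\dots,1)$ is regular. Then $\vartheta_*+\Delta(z)$ is a stationary point of the convex criterion, and the Hessian there is positive definite. It is thus the unique minimizer. Its fitted values lie within $C_1\delta+CK^{-s/D}\le C\delta$ of the $\theta_{{\rm o}i}$. $\square$

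**Proof of Theorem 1.** Let $\widehat\Delta^{(l)}$ be $\widehat\Delta$ computed from the $l$-th draw. Since $m_n\le n$, the weight vectors of all draws are regular with probability tending to one. Each $\vartheta_*+\widehat\Delta^{(l)}$ then solves (8).

Let $\vartheta$ be any root that is at least as close to $\widetilde\vartheta$. By Condition B3, with probability tending to one,

$$
\max_{1\le i\le n}|b_i^\top(\vartheta-\vartheta_*)|\le2\max_{1\le i\le n}|b_i^\top(\widetilde\vartheta-\vartheta_*)|+C_1\delta\le c_1r.
$$

So $\vartheta-\vartheta_*$ solves the clipped equation, whose zero is unique. Consequently,

$$
\mathrm P\big(\widehat\vartheta^{(l)}=\vartheta_*+\widehat\Delta^{(l)}\text{ and }\widehat\Delta^{(l)}\in\mathcal S\text{ for all }l\big)\to1. \tag{A.11}
$$

The set $\mathcal S$ is convex and closed under taking real parts. Both rates follow. $\square$

**Proof of Theorem 2.** Let $\bar a=(a^\top,0^\top)^\top$, and put

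$$
I_i^*=\varphi_i(0)\,\bar a^\top H_*^{-1}b_i,\qquad I_i=w(X_i)\mathrm p_1(Y_i;\theta_{{\rm o}i})\,a^\top\mathbf H_0^{-1}\{X_i-\xi(T_i)\}.
$$

Write $\bar\zeta_i=m_n^{-1}\sum_l\operatorname{Re}\zeta_i^{(l)}$. By (A.11), Lemma A3 and the triangle inequality in $L_2$,

$$
\sqrt n\,a^\top(\widehat\beta-\beta_{\rm o})=-n^{-1/2}\sum_{i=1}^n\bar\zeta_iI_i^*+o_{\rm P}(1).
$$

We next compare $I_i^*$ with $I_i$. Conditions A2–A4 give $\bar\lambda(T):=\mathrm E(\lambda\mid T)\in[1/M,M^2]$, $\|\xi(T)\|\le C$ and $\mathbf I/M\preceq\mathbf H_0\preceq C\mathbf I$. Let $\xi_K$ be the coordinatewise projection of $\xi$ onto the span of $B$ in $L_2(\bar\lambda\,dP_T)$. For the untruncated regressor $b$, block inversion gives

$$
\bar a^\top H^{-1}b=a^\top\mathbf H_K^{-1}\{X-\xi_K(T)\},\qquad\mathbf H_K=\mathbf H_0+\mathrm E[\bar\lambda(T)\{\xi(T)-\xi_K(T)\}^{\otimes2}].
$$

Condition A6 implies $\|\mathrm E(\xi-\xi_K)^{\otimes2}\|\to0$. Together with (A.2), $\|H_*-H\|\to0$ and the truncation bound, this yields

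$$
\sup_{\|a\|=1}\mathrm E(I_i^*-I_i)^2\to0. \tag{A.12}
$$

We also have $\mathrm EI_i=0$, $|\mathrm EI_i^*|\le Ce_n$, $\mathrm E\bar\zeta_i=1$ and $\mathrm{var}(\bar\zeta_i)\le9/m_n$. Hence the mean and variance of $n^{-1/2}\sum(\bar\zeta_iI_i^*-I_i)$ tend to zero. This proves (10).

By Condition A5, the eigenvalues of $\mathbf V_0$ are bounded below. The rows of $(A\mathbf V_0A^\top)^{-1/2}A$ therefore have bounded norms. Since $\mathrm EI_i^4\le C$, Lyapunov's theorem and the Cramér–Wold device give (11). $\square$

**Proof of Corollary 1.** In case (i), Conditions B1 and B2 are immediate.

In case (ii), the bound on $s$ gives $K^{-s/D}=o(n^{-1/2})$. Also $\delta=o(n^{-1/(2\kappa)})$, so $\delta=o(r)$ and $r^\kappa=o(n^{-1/2})$. The function (5) is entire, and $\varphi'$ is given by (5) with $\mathrm p_2$ in place of $\mathrm p_1$. Both are bounded on $|\operatorname{Im}\theta|<r$, because $\sup_{|v|\le1}\int|\mathcal K(u+\mathrm iv)|du<\infty$. On $\mathbb R$, Taylor's formula gives $|\varphi-\mathrm p_1|\le Cr^\kappa$ and $|\varphi'-\mathrm p_2|\le Cr$. Thus B1 and B2 hold after enlarging $M$.

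In both cases, Proposition 1 gives B3. $\square$

**Proof of Theorem 3.** By Section 6.2, Corollary 1(i) applies along every sequence of laws in $\mathcal P_d(F)$, with $\|\mathbf V_0\|\le C$. This gives part (i). We prove part (ii) in five steps, omitting the uninformative variable $T$.

*Step 1: The link.* Choose $c>0$ and an infinite set $\mathcal N$ such that $d_n-1\ge cn/\log n$ for $n\in\mathcal N$. Let $C_2$ be the absolute constant in (A.13) below. Put $c_2=c/(16C_2)$, $c_3=3+1/c_2$ and $r=1/(6c_3)$. Define

$$
\sigma_n^2=c_2/\log n,\qquad\omega_n=c_3\log n,\qquad\alpha_n=n^{-1/3}.
$$

Choose $n_1<n_2<\cdots$ in $\mathcal N$ recursively, so that $n=n_k\ge3$ satisfies

$$
\alpha_n\le\sigma_n\le\tfrac14,\qquad\alpha_n\omega_n^2e^{r\omega_n}\le2^{-k-1},\qquad n\ge n_{k-1}^2,\qquad n\ge M_k.
$$

Here $n_0=1$, and $M_k$ is the constant in (A.15), which depends only on $c$ and $n_1,\dots,n_{k-1}$. The choice is possible because $\alpha_ne^{r\omega_n}=n^{-1/6}$. Then

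$$
\mu(\theta)=\theta+\sum_{k\ge1}\alpha_{n_k}\sin(\omega_{n_k}\theta)
$$

is the inverse of an admissible link.

Fix $n=n_k$, and drop the subscripts on $\sigma,\omega,\alpha$. Let $\ell(\theta)=\theta+\sum_{j<k}\alpha_{n_j}\sin(\omega_{n_j}\theta)$. On $\mathbb R$,

$$
\mu(\theta)=\ell(\theta)+\alpha\sin\omega\theta+O(\alpha^2),\qquad|\ell'|\le\tfrac32,\qquad|\ell''|\le\tfrac12,\qquad\ell(0)=0.
$$

*Step 2: Two families of laws.* For a unit vector $v\in\mathbb R^{d-1}$, write $\theta=\sigma v^\top(x_2,\dots,x_d)^\top$, and put

$$
\nu=\sigma\alpha/2,\qquad h=\sigma x_1\ell'(\theta)\sin\omega\theta.
$$

The function $h$ is odd in $x_1$, and $|h|\le1/2$. For $j=0,1$, let $P_{j,v}\in\mathcal P_d(F)$ have covariate density $1+jh$ and coefficient vector $(-j\nu,\sigma v^\top)^\top$. Its regression function is $\ell(\theta)+f_j+O(\alpha^2\omega)$, uniformly in $x$, where

$$
f_0=\alpha\sin\omega\theta,\qquad f_1=f_0-\nu x_1\ell'(\theta),\qquad|f_j|\le2\alpha.
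$$

*Step 3: Linearized laws.* Let $Q=N(0,1)\otimes Q_X$. With $\ell=\ell(\theta)$, put

$$
\Lambda=e^{y\ell-\ell^2/2},\qquad S=\frac{\sin\{4\alpha(y-\ell)\}}{4\alpha},\qquad L_{j,v}=(1+jh)\,\Lambda\,(1+f_jS).
$$

Since $|f_jS|\le1/2$ and $S$ is odd in $y-\ell$, each $L_{j,v}$ is a positive probability density with respect to $Q$.

In $L_2(N(0,1))$ we have $e^{fx-f^2/2}=1+fx+O(f^2)$ as $f\to0$. Also $|S-(y-\ell)|\le C\alpha^2|y-\ell|^3$. Comparing the conditional densities of $Y-\ell$ gives

$$
\chi^2(P_{j,v},L_{j,v}Q)\le C\alpha^4\omega^2=o(1/n).
$$

The corresponding $n$-fold products are therefore within $o(1)$ in total variation, uniformly in $v$.

Let $U\sim N(0,1)$. Since $|\ell(\theta)|\le3|\theta|/2$ and $\sigma\le1/4$,

$$
\mathrm E_Q(\Lambda-1)^2=\mathrm Ee^{\ell(\sigma U)^2}-1\le C\sigma^2,\qquad\mathrm E_Q[\Lambda^2\{1+(Y-\ell)^2\}]\le C.
$$

Moreover, $|L_{j,v}-\Lambda|\le C\sigma\Lambda(1+|y-\ell|)$, because $\alpha\le\sigma$. Hence, with an absolute constant $C_2$,

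$$
\mathrm E_QL_{j,v}^2\le1+C_2\sigma^2. \tag{A.13}
$$

*Step 4: The difference has only high frequencies.* The choice $2\nu=\sigma\alpha$ and the identity $1-2\sin^2x=\cos2x$ give

$$
\begin{aligned}
L_{1,v}-L_{0,v}&=\Lambda\{h-\nu Sx_1\ell'(\theta)(\cos2\omega\theta+h)\}\\
&=\sum_{j\in\{\pm1,\pm2\}}a_j(y,x_1,\theta)e^{\mathrm ij\omega\theta}=:\mathcal L(y,x_1,\theta).
\end{aligned}\tag{A.14}
$$

The coefficients $a_j$ are entire in $\theta$. In this step, $M_k$ denotes a constant that depends only on $\ell$ and may change between occurrences.

On $|\operatorname{Im}\theta|\le1$, the functions $\ell(\theta)-\theta$, $\ell'(\theta)$ and $\nu S$ are bounded by $M_k$. Therefore

$$
|a_j|\le M_k\exp\{y\operatorname{Re}\ell-(\operatorname{Re}\ell)^2/2\}
$$

on this strip. In particular, $a_j$ is bounded there for fixed $y$. The integral of $|a_j|^2$ over $y\sim N(0,1)$ is at most $M_ke^{2(\operatorname{Re}\theta)^2}$.

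Let $(U,U')$ be standard normal variables with correlation $x$, independent of $(Y,X_1)$ drawn from $Q$. Define

$$
\Psi(x)=\mathrm E\{\mathcal L(Y,X_1,\sigma U)\,\mathcal L(Y,X_1,\sigma U')\}.
$$

Expansion in Hermite polynomials shows that $\Psi$ is a power series with nonnegative coefficients. Thus $|\Psi(x)|\le\Psi(1/2)$ for $|x|\le1/2$. By (A.13), $|\Psi(x)|\le\Psi(1)\le C$ for all $|x|\le1$.

For independent standard normal variables $U_0,U_1$,

$$
\Psi(1/2)=\mathrm E\Big(\big[\mathrm E\{\mathcal L(Y,X_1,\sigma(U_0+U_1)/\sqrt2)\mid Y,X_1,U_0\}\big]^2\Big).
$$

In the $j$-th term of (A.14), shift the contour of the $U_1$-integral by $\mathrm i\,\mathrm{sign}(j)\sqrt2/\sigma$. This moves $\theta$ by $\mathrm i\,\mathrm{sign}(j)$. The modulus of the normal density is multiplied by $e^{1/\sigma^2}$, and that of $e^{\mathrm ij\omega\theta}$ by at most $e^{-\omega}$. Since $\omega-1/\sigma^2=3\log n$ and $\mathrm Ee^{2\sigma^2U^2}\le2$, Jensen's inequality gives

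$$
\Psi(1/2)\le M_kn^{-6}\le n^{-5}. \tag{A.15}
$$

*Step 5: The mixtures are close.* Let $dv$ be the uniform probability measure on the sphere. Let $\Pi_i$ be the mixture over $v$ of the law in which the first $i$ observations have density $L_{1,v}$ and the remaining ones have density $L_{0,v}$.

Fix $i\in\{1,\dots,n\}$. Let $G_v$ be the joint density, given $v$, of the observations other than the $i$-th. Put $\bar G=\int G_v\,dv$ and $\varpi(dv)=G_v\,dv/\bar G$. The $L_2(Q)$ inner product of the differences (A.14) for $v$ and $v'$ is $\Psi(v^\top v')$. The Cauchy–Schwarz inequality therefore gives

$$
\|\Pi_i-\Pi_{i-1}\|_1^2\le\mathrm E_Q\Big\{\bar G\iint\Psi(v^\top v')\,\varpi(dv)\varpi(dv')\Big\}\le n^{-5}+C\varepsilon,
$$

where $\mathrm E_Q$ now refers to the product measure, and

$$
\varepsilon=\mathrm E_Q\iint\mathrm I(|v^\top v'|>1/2)\,G_v\,dv\,\varpi(dv').
$$

Apply the Cauchy–Schwarz inequality once more, followed by (IV) and (A.13):

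$$
\varepsilon\le\{2e^{-(d-1)/8}\}^{1/2}e^{C_2n\sigma^2/2}\le\sqrt2\,e^{-(d-1)/32}.
$$

Summing over $i$ shows that $\|\Pi_n-\Pi_0\|_1\to0$ along $n=n_k$.

By Step 3, the mixtures of $P_{0,v}^{\otimes n}$ and $P_{1,v}^{\otimes n}$ are also within $o(1)$ in total variation. The first coefficient is $0$ under one mixture and $-\nu$ under the other. Under at least one of them, any estimator has error at least $\nu/2$ with probability at least $1/2-o(1)$. Finally, $\nu\asymp n^{-1/3}/\sqrt{\log n}$, so $\nu/2\ge n^{-2/5}$ for large $n$. $\square$

**Proof of Theorem 4.** Put $\widetilde f_i=b_i^\top(\widetilde\vartheta-\vartheta_*)$. By Condition B3 and (A.1), both $\max_i|\varphi_i'(\widetilde f_i)-\varphi_i'(0)|$ and $\max_i|\varphi_i^2(\widetilde f_i)-\varphi_i^2(0)|$ are $o_{\rm P}(1)$. Applying (I) as in Lemma A1 gives

$$
\|\widetilde H-H_*\|=o_{\rm P}(1),\qquad\|\widetilde\Omega-\mathrm E\{\varphi_1^2(0)b_1^{\otimes2}\}\|=o_{\rm P}(1).
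$$

By (A.12), uniformly over unit vectors $a$,

$$
a^\top\widehat{\mathbf V}a=\mathrm E(I_1^*)^2+o_{\rm P}(1)=a^\top\mathbf V_0a+o_{\rm P}(1).
$$

The eigenvalues of $\mathbf V_0$ are bounded below, so

$$
W_n=\{1+o_{\rm P}(1)\}\,\big\|\sqrt n(A\mathbf V_0A^\top)^{-1/2}(A\widehat\beta-g_0)\big\|^2.
$$

The vector inside the norm is the left side of (11) plus a deterministic vector of length $\tau_n$. All three conclusions follow. $\square$
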